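# The Price of Generalizable Distances and its Consequences for GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

*The max-sliced Wasserstein distance was designed to combine polynomial sample complexity with gradient descent that does not slow down in high dimension. We determine how far these goals are compatible for arbitrary distributions on a ball. We first show that any loss which dominates the max-sliced distance and can be descended at rate $k^{-\beta}$, with $\beta>1/2$, needs exponentially many samples. We then show that the exponent $1/2$ is attained. Changing the max-sliced distance by an arbitrarily small relative amount gives a loss with the same sampling rate, on which descent converges at the dimension-free rate $k^{-1/2}$ from every initialization to every target. A variant is trained by noisy minibatch gradient descent with polynomially many particles, samples and steps. Finally, the remaining cost, that of evaluating the loss, cannot be removed. If one-way functions exist, no efficiently computable generalizable loss suffices to train a generator on all targets.*

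## 1. Introduction

A generative adversarial net (GAN) is trained by descending a distance between the generated distribution and the data distribution. The distance has to be estimated from samples, and descending it has to lead to the data. The Wasserstein distance is ideal in the second respect, but estimating it takes exponentially many samples [3].

Deshpande *et al.* [12] introduced the max-sliced Wasserstein distance to meet both requirements. For translates of a Gaussian, they proved that it is *generalizable*, *i.e.*, has polynomial sample complexity. They also observed that it is descended at a speed independent of the dimension. The only cost appeared to be a maximization inside the loss.

The statistical half of this picture is now known to hold for all bounded distributions [4]. The dynamical half is much less clear. Convergence theorems for generalizable losses assume a special target, a nearby initialization, or a condition along the trajectory, and for the sliced distance convergence can fail [9]. This raises a question about all losses at once: how fast can a generalizable loss be descended, and at what computational cost?

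The answer comes from a tension between the two requirements. A generalizable loss assigns a small value to two samples that are far apart. Descent must carry one to the other while keeping the loss small, so only a little mass can be in transit at a time. This limits the speed. Conversely, a loss that always puts the right amount of mass in transit reaches the limit.

Our contributions are as follows:

- In Sec. 3.2 we prove a speed limit for every generalizable loss $L$ that dominates the max-sliced distance. Its slope cannot be bounded below by $L^\theta/\mathrm{poly}(d)$ with $\theta<2$, and it cannot be descended at rate $\mathrm{poly}(d)\,k^{-\beta}$ with $\beta>1/2$.
- In Sec. 3.3 we attain $\theta=2$ and $\beta=1/2$ with dimension-free constants. The construction also applies to sliced distances, learned features and neural-net distances.
- In Sec. 3.4 we prove global convergence of noisy minibatch gradient descent with polynomially many particles, samples and steps.
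- In Sec. 3.5 we prove, assuming one-way functions, that no loss is simultaneously generalizable, trainable and efficiently computable.

## 2. Background

Let $B$ be the closed unit ball of $\mathbb R^d$ and $\mathcal P$ the set of probability measures on $B$. We write $W$ for the Wasserstein-2 distance and $\mu^\omega$ for the projection of $\mu$ onto a unit vector $\omega$. The max-sliced and sliced distances are

$$M(\mu,\nu)=\max_\omega W(\mu^\omega,\nu^\omega),\qquad S(\mu,\nu)^2=\int W(\mu^\omega,\nu^\omega)^2\,d\omega,$$

where $d\omega$ is the uniform probability measure on the sphere. Thus $S\le M\le W$. A *loss* is a function $L:\mathcal P\times\mathcal P\to[0,\infty)$ with $L(\nu,\nu)=0$, given for each $d$. We use the notion of [3, 12] for the whole family $\mathcal P$.

**Definition 1** *A loss is generalizable if, for all $\mu,\nu\in\mathcal P$, independent empirical measures of size $n\ge\mathrm{poly}(d,1/\epsilon)$ satisfy $|L(\hat\mu,\hat\nu)-L(\mu,\nu)|\le\epsilon$ with probability at least $2/3$.*

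The strength of the training signal is measured by the slope

$$|\partial L|(\mu,\nu)=\limsup_{\mu'\to\mu}\frac{(L(\mu,\nu)-L(\mu',\nu))_+}{W(\mu,\mu')},$$

where $\mu'$ ranges over $\mathcal P$. The slope of $W$ is $1$ whenever $\mu\ne\nu$. The same is true of $M$ in the Gaussian example of [12].

Earlier convergence results concern particular losses. Flows of the Coulomb discrepancy converge globally for suitable densities [5, 8], but this loss is infinite between distinct empirical measures when $d\ge2$. For smoother kernels, the guarantees of [2, 7, 8] are local or need additional hypotheses, and [18] exhibits failures of uniform rates for energy kernels. Sliced flows and slice matching converge in Gaussian settings [11, 19], while the sliced loss has stable spurious critical points in general [9]. With a global optimization oracle, online learning finds mixed equilibria of non-convex games [1], though not by descending a fixed loss. We know of no earlier generalizable loss, controlling all projections, with a polynomial descent rate for all initializations and targets. Nor do we know of a speed limit covering all such losses.

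Several ideas below have precedents. Infimal convolutions have been used to regularize GAN losses [10, 14]. Mixing in a fraction $t$ of the target lowers a convex loss at Wasserstein cost $O(\sqrt t)$; this fact appears in [9], and Frank–Wolfe steps over Wasserstein balls are studied in [16]. Noise injection into particle flows appears in [2]. Our hardness proof combines the signature argument against private synthetic data [13, 20] with the randomized rounding of [15]. It differs from the cryptographic result of [6], which shows that fooling discriminators need not imply learning. Here the difficulty is to fool them at all.

## 3. Analysis and Relaxed Distance

We first show that the max-sliced distance itself cannot be descended globally. We then prove the speed limit, construct a loss that attains it, and turn to algorithms.

### 3.1. A trap for the max-sliced distance

Let $u_\phi=(\cos\phi,\sin\phi)$, and consider the planar measures

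$$\mu=\frac16\sum_{j=0}^5\delta_{2u_{j\pi/3}},\qquad \nu=\frac12\delta_0+\frac1{12}\sum_{j=0}^5\delta_{2\sqrt3\,u_{\pi/6+j\pi/3}}.$$

Rescaling puts both in $\mathcal P$.

**Claim 1** *We have $M(\mu,\nu)=1$. If $X\sim\mu$ and $H$ is any random vector with $|H|<1/2$, then*

$$M(\mathrm{law}(X+H),\nu)^2\ge1+\tfrac12\mathbb E|H|^2.$$

**Proof.** Given in Supplement A. ■

Every small motion of the generated points therefore increases the loss, even if points may split and the best direction is computed exactly. The loss has to be changed, and we ask next how good a replacement can be.

### 3.2. Convergence speed of generalizable losses

We normalize by requiring $L\ge M$, so that a small loss certifies that all projections match. No convexity, symmetry or computability is assumed.

**Claim 2** *Let $L\ge M$ be a loss, lower semicontinuous in its first argument, and let $K\ge1$. Assume one of the following.*

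*(a) For some $\theta\in[0,2)$, we have $|\partial L|(\mu,\nu)\ge L(\mu,\nu)^\theta/K$ for all $\mu\ne\nu$.*

*(b) For some $\beta>1/2$ and all $\mu_0,\nu\in\mathcal P$, there is a sequence $\mu_k\in\mathcal P$ whose losses $L_k=L(\mu_k,\nu)$ satisfy*

$$W(\mu_k,\mu_{k+1})\le KL_k\quad(k\ge0),\qquad L_k\le K\min(L_0,k^{-\beta})\quad(k\ge1).$$

*Let $\hat\mu,\hat\nu$ be independent samples of size $n\le2^{d-2}$ from the uniform distribution on $\{\pm d^{-1/2}\}^d$. Then with probability at least $1/2$,*

$$L(\hat\mu,\hat\nu)\ge c\,(Kd)^{-C},$$

*where $c,C>0$ depend only on $\theta$ or $\beta$. In particular, if $K\le\mathrm{poly}(d)$, then $L$ is not generalizable.*

**Proof.** Given in Supplement B. ■

The step bound in (b) holds for gradient descent on $L^2$ when $L$ is Lipschitz and the learning rate is bounded. It also permits steps that teleport a small amount of mass.

### 3.3. Relaxed max-sliced distance

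Call a pseudometric $A$ on $\mathcal P$ a *base distance* if $A\le W$ and $A(\cdot,\nu)^2$ is convex under mixtures. Its sampling error is

$$r_n=\sup_{\rho\in\mathcal P}\big(\mathbb E\,A(\hat\rho_n,\rho)^2\big)^{1/2}.$$

Examples are $M$, $S$, and every integral probability metric with 1-Lipschitz discriminators. Another is $\sup_h W(h_\#\mu,h_\#\nu)$ over any class of 1-Lipschitz networks $h$, which is the feature-space objective of [12] with a Lipschitz constraint.

By [4, Theorem 1.1], the max-sliced Wasserstein-1 distance $M_1$ satisfies $\mathbb E M_1(\hat\rho_n,\rho)\le Cn^{-1/2}$ on $\mathcal P$, with $C$ universal. Since $M^2\le2M_1$, we have $r_n\le Cn^{-1/4}$ for $A=M$.

We let the generated samples move, at a price, before the discriminator sees them.

**Definition 2** *Fix $\kappa\in(0,1]$ and $q\in\{4,\infty\}$. For $\nu\in\mathcal P$ and any $\mu$ with finite second moment, the relaxed distance is*

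$$\Delta_q(\mu,\nu)=\min_{\rho\in\mathcal P}\Big\|\Big(\tfrac1\kappa W(\mu,\rho),\ A(\rho,\nu)\Big)\Big\|_{\ell^q}.\tag{1}$$

*An optimal pair $(X,R)$ is an optimal coupling of $\mu$ with a minimizer $\rho$.*

The choice $q=2$ would give the usual Moreau envelope. Taking $q>2$ makes the transport of a little mass free to first order, while the gain in $A$ is of first order. The minimizer therefore always moves some mass, and this motion is a descent direction.

**Claim 3** *Let $A$ be a base distance and $\mu,\nu\in\mathcal P$.*

*(a) $\Delta_q\le A\le(1+\kappa)\Delta_q$.*

*(b) For samples of size $n$,*

$$\mathbb E|\Delta_q(\hat\mu,\hat\nu)-\Delta_q(\mu,\nu)|\le5r_n+\frac8{\kappa\sqrt n}.$$

*(c) $|\partial\Delta_\infty|\ge\kappa\Delta_\infty^2/16$ everywhere.*

*(d) Fix any $\tau\in(0,1]$ and $\mu_0\in\mathcal P$. Let $\mu_{k+1}$ be the law of $X+\tau(R-X)$, where $(X,R)$ is any optimal pair for $\Delta_\infty(\mu_k,\nu)$. Then the loss is nonincreasing, and*

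$$W(\mu_k,\mu_{k+1})\le\tau\kappa\Delta_\infty(\mu_k,\nu),\qquad \Delta_\infty(\mu_k,\nu)\le\frac1\kappa\sqrt{\frac8{\tau k}}.$$

**Proof.** Given in Supplement C. ■

For $A=M$, the loss $(1+\kappa)\Delta_\infty$ dominates $M$ and has dimension-free sample complexity. It satisfies the conditions of Claim 2 at $\theta=2$ and $\beta=1/2$, with $K$ depending only on $\kappa$. **Both exponents are therefore sharp.** Improving either by any amount changes the sample complexity from dimension-free to exponential.

In (d) no point moves more than $2\tau$ per step, and $\tau$ may be arbitrarily small. By Claim 1, no such statement holds for $M$ itself.

### 3.4. Minibatch gradient descent

Claim 3(d) works with distributions and may split atoms. We now represent the generator by $n$ points and use only ordinary gradients of a minibatch loss.

For $x\in(\mathbb R^d)^n$, let $\mu_x$ be its empirical measure. Gradients are taken with respect to the norm $\|x\|^2=\frac1n\sum_i|x_i|^2$. Put $F=\Delta_4^2$. The gradient below exists almost surely.

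**Algorithm 1:** Training with the relaxed distance

> **Given:** any $z^0\in B^n$, batch size $m$, noise level $\sigma$
>
> **for** $k=0,1,2,\dots$ **do**
>
> 1. Draw a fresh sample $\hat\nu$ of size $m$ from $\nu$.
> 2. Set $x=z^k+\sigma\xi$, where the entries of $\xi$ are independent standard Gaussians.
> 3. Compute $x-\frac{\kappa^2}6\nabla_xF(\mu_x,\hat\nu)$ and project each point onto $B$ to obtain $z^{k+1}$.

**Claim 4** *Let $A$ be a base distance. Suppose $r_m+m^{-1/2}\le\sigma^3$ and $n\ge m^3$. For every target $\nu\in\mathcal P$, every initialization and every $k\ge1$,*

$$\mathbb E\,A(\mu_{z^k},\nu)^2\le C_\kappa\big(k^{-1/5}+(\sigma\sqrt d)^{1/3}\big).$$

**Proof.** Given in Supplement D. ■

For $A=M$, accuracy $\epsilon$ is reached in $O(\epsilon^{-10})$ steps, independently of $d$, with $m,n\le\mathrm{poly}(d,1/\epsilon)$. These polynomials are large and we have not optimized them.

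### 3.5. Cost of the training signal

Evaluating (1) requires a global optimization. We show that no other design avoids a hard computation.

**Definition 3** *A signal assigns a number $\Psi(y,\nu)$ to each binary string $y$ and target $\nu$.*

*It is estimable if a randomized algorithm with samples from $\nu$ computes $\Psi(y,\nu)$ within $\alpha$, with probability at least $2/3$, in time $\mathrm{poly}(d,|y|,1/\alpha)$.*

*It is trainable if some randomized algorithm running in time $Q=\mathrm{poly}(d,1/\epsilon)$ does the following for every $\nu$. It accesses $\nu$ only through queries $y$, which may be answered by any values within $1/Q$ of $\Psi(y,\nu)$. With probability at least $2/3$, it outputs points $z$ in $B$ with $S(\mu_z,\nu)\le\epsilon$.*

If a generalizable loss can be computed on point clouds in polynomial time, its values $L(\mu_x,\nu)$ form an estimable signal. So do expected minibatch losses and gradients, for the generator and the discriminator alike, when they are polynomially bounded and efficiently computed on each batch.

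Success is measured only in the sliced distance, which is easy to estimate. The next result is thus not a consequence of the difficulty of finding the best direction.

**Claim 5** *(a) For $A=M$, the values $F(\mu_x,\nu)$ form a trainable signal.*

*(b) If one-way functions exist, no signal is both estimable and trainable. This already holds at accuracy $\epsilon=d^{-6}$, for targets generated by polynomial-size circuits.*

**Proof.** Given in Supplement E. ■

Copying the training set matches all projections in polynomial time. Claim 5(b) says that, in the worst case, efficient training must depend on the particular samples drawn. Estimable population quantities are not enough.

## 4. Conclusion

Among generalizable losses that dominate the max-sliced distance, the best possible descent exponent is $1/2$. It is attained within a factor $1+\kappa$ of that distance, and a variant is trained globally by minibatch gradient descent. Under a standard assumption, efficient evaluation cannot be added to generalization and trainability.

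These results have limits. The generator is a set of freely moving points, and convergence is in the base distance rather than in $W$. The relaxed distance need not be symmetric. Both lower bounds are worst-case, so structured targets may allow faster or cheaper training.

# Supplementary Material

## A. Proof of Claim 1

By symmetry it suffices to consider directions $u_\phi$ with $0\le\phi\le\pi/6$. Both projected measures are symmetric about $0$. The upper half of the projection of $\mu$ consists of

$$2\cos\phi\ \ge\ 2\cos(\pi/3-\phi)\ \ge\ 2\cos(\pi/3+\phi),$$

each with mass $1/6$. For $\nu$ it consists of

$$2\sqrt3\cos(\pi/6-\phi)\ \ge\ 2\sqrt3\cos(\pi/6+\phi)\ \ge\ 2\sqrt3\sin\phi,$$

each with mass $1/12$, followed by zeros. The second moments are $2$ and $3$. The monotone coupling has cross moment $2-\sin^2\phi+\sin\phi\cos\phi/\sqrt3$. The squared distance is therefore

$$1-\tfrac2{\sqrt3}\sin\phi\,(\cos\phi-\sqrt3\sin\phi)\le1,$$

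with equality at $\phi=0$.

Now take $\omega_j=u_{2\pi j/3}$ for $j=0,1,2$. In each direction the monotone map sends $\pm2$ to $\pm3$ and $\pm1$ to $0$. This assignment remains monotone after adding $H$, because $|H|<1/2$.

The three projections of $X$ are a permutation of $\pm(2,-1,-1)$. Hence the three residuals, projection minus assigned target, equal a common sign $e(X)$. Since $\sum_j\omega_j=0$ and $\frac13\sum_j\omega_j\omega_j^T=I/2$,

$$M(\mathrm{law}(X+H),\nu)^2\ge\frac13\sum_j\mathbb E\big(e(X)+\omega_j^TH\big)^2=1+\tfrac12\mathbb E|H|^2.\qquad■$$

## B. Proof of Claim 2

Let $V=\{\pm d^{-1/2}\}^d$. We have $\mathbb E\,\hat\mu(\operatorname{supp}\hat\nu)\le n2^{-d}\le1/4$. So with probability at least $1/2$, the set $E=V\setminus\operatorname{supp}\hat\nu$ has $\hat\mu(E)\ge1/2$. Fix such samples, write $\nu=\hat\nu$, and define

$$g(x)=\sum_{v\in E}\big(1-d|x-v|^2\big)_+^2.$$

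The summands are positive on disjoint balls. Thus $g$ is $C^1$, with $\hat\mu(g)\ge1/2$, $\nu(g)=0$ and $|\nabla g(x)|\le4d\operatorname{dist}(x,V)$.

For every $\mu\in\mathcal P$, comparing coordinate marginals gives

$$\int\operatorname{dist}(x,V)^2d\mu=\sum_{j=1}^d\int\operatorname{dist}\big(x_j,\{\pm d^{-1/2}\}\big)^2d\mu\le d\,M(\mu,\nu)^2.$$

Moreover, $|g(x')-g(x)|\le4d|x-x'|(\operatorname{dist}(x,V)+|x-x'|)$. Integrating against an optimal coupling and applying Cauchy–Schwarz yields

$$|\mu'(g)-\mu(g)|\le4d\,W(\mu,\mu')\big(\sqrt d\,L(\mu,\nu)+W(\mu,\mu')\big).\tag{2}$$

Thus mass passes between vertices slowly whenever the loss is small.

**Case (a).** We use a variational argument in the manner of Ekeland. Put $K'=5Kd^{3/2}/(2-\theta)$ and

$$\Phi(\mu)=K'L(\mu,\nu)^{2-\theta}-\mu(g).$$

This function is lower semicontinuous on the compact space $\mathcal P$, so it has a minimizer $\mu_*$.

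Suppose $\mu_*\ne\nu$, so that $\ell=L(\mu_*,\nu)>0$. Choose $\mu_j\to\mu_*$ realizing the slope, with $L(\mu_j,\nu)<\ell$. Lower semicontinuity gives $L(\mu_j,\nu)\to\ell$. By the chain rule and (2),

$$\limsup_j\frac{\Phi(\mu_j)-\Phi(\mu_*)}{W(\mu_j,\mu_*)}\le-K'(2-\theta)\ell^{1-\theta}\frac{\ell^\theta}K+4d^{3/2}\ell=-d^{3/2}\ell<0.$$

This contradicts minimality. Hence $\Phi\ge\Phi(\nu)=0$, and $L(\hat\mu,\nu)^{2-\theta}\ge1/(2K')$.

**Case (b).** Start from $\mu_0=\hat\mu$. We may assume $L_0\le1$. Since $M(\mu_k,\nu)\to0$, the Cramér–Wold theorem gives $\mu_k(g)\to0$. Summing (2) over the steps,

$$\tfrac12\le8d^{3/2}K^2\sum_{k\ge0}L_k^2.$$

Fix $\gamma\in(1/\beta,2)$. For $k\ge1$ we have $L_k^2\le K^2L_0^{2-\gamma}k^{-\beta\gamma}$, which is summable. Hence $\frac12\le C_\beta d^{3/2}K^4L_0^{2-\gamma}$.

In both cases the population loss is zero, so the bound contradicts Definition 1 when $K\le\mathrm{poly}(d)$ and $d$ is large. ■

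## C. Proof of Claim 3

Write $\Delta=\Delta_q$. The minimum in (1) exists because $\mathcal P$ is compact and both entries are $W$-Lipschitz in $\rho$. For a minimizer, put $w=W(\mu,\rho)/\kappa$ and $a=A(\rho,\nu)$. The triangle inequality and the choice $\rho=\nu$ give

$$|\Delta(\mu,\nu)-\Delta(\mu',\nu')|\le\frac{W(\mu,\mu')}\kappa+A(\nu,\nu'),\qquad\Delta(\mu,\nu)\le\frac{W(\mu,\nu)}\kappa.\tag{3}$$

The function $\Delta(\cdot,\nu)^2$ is convex under mixtures. Indeed, $W^2$ is jointly convex, $A(\cdot,\nu)^2$ is convex, and the $\ell^{q/2}$ norm is convex and monotone on nonnegative vectors. Consequently, any random empirical measure $\hat\mu$ whose mean $\mu$ has finite second moment satisfies

$$\mathbb E\,\Delta(\hat\mu,\nu)^2\ge\Delta(\mu,\nu)^2.\tag{4}$$

To see this, average independent copies of $\hat\mu$, then use the law of large numbers and (3).

**(a)** Taking $\rho=\mu$ gives $\Delta\le A$. Conversely, $A(\mu,\nu)\le\kappa w+a\le(1+\kappa)\Delta$.

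**(b)** Realize $\hat\mu$ using independent copies $(X_i,R_i)$ of an optimal pair. Let $\hat\rho$ be the empirical measure of the $R_i$, and put $\hat s=\frac1n\sum_i|X_i-R_i|^2$ and $s=\mathbb E\hat s$. Using $\hat\rho$ in (1),

$$\hat\Delta:=\Delta(\hat\mu,\nu)\le\Delta+Z,\qquad Z=\frac{|\sqrt{\hat s}-\sqrt s|}\kappa+A(\hat\rho,\rho).\tag{5}$$

Since $|X-R|\le2$, we have $\mathbb E|\sqrt{\hat s}-\sqrt s|^2\le\operatorname{Var}(\hat s)/s\le4/n$, the case $s=0$ being trivial. Thus $(\mathbb EZ^2)^{1/2}\le\zeta:=r_n+2/(\kappa\sqrt n)$, and $\mathbb E(\hat\Delta-\Delta)_+\le\zeta$.

By (4) and (5),

$$\Delta\,\mathbb E(\Delta-\hat\Delta)_+\le\mathbb E(\Delta^2-\hat\Delta^2)_+\le\mathbb E(\hat\Delta^2-\Delta^2)_+\le2\Delta\zeta+\zeta^2.$$

This gives $\mathbb E(\Delta-\hat\Delta)_+\le3\zeta$ when $\Delta\ge\zeta$, and that bound is trivial otherwise. Replacing $\nu$ by $\hat\nu$ adds at most $r_n$ by (3). The total is $4\zeta+r_n$.

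**(c), (d)** Let $q=\infty$, so that $w,a\le\Delta\le2$. Let $\mu_\tau$ be the law of $X+\tau(R-X)$. Then $W(\mu,\mu_\tau)\le\tau\kappa\Delta$ and $W(\mu_\tau,\rho)\le(1-\tau)\kappa\Delta$.

We spend the slack just created on mixing in the target. Put $t=\tau\kappa^2\Delta^2/8\le1/2$ and $\rho_t=(1-t)\rho+t\nu$. By convexity,

$$A(\rho_t,\nu)^2\le(1-t)\Delta^2,\qquad\frac{W(\mu_\tau,\rho_t)^2}{\kappa^2}\le(1-t)(1-\tau)\Delta^2+\frac{4t}{\kappa^2}\le(1-t)\Delta^2.$$

Therefore

$$\Delta(\mu_\tau,\nu)^2\le\Delta^2\big(1-\tau\kappa^2\Delta^2/8\big).$$

The loss drops by at least $\tau\kappa^2\Delta^3/16$ over a distance of at most $\tau\kappa\Delta$. Letting $\tau\to0$ proves (c). Also, $\Delta^{-2}$ grows by at least $\tau\kappa^2/8$ per step, which proves (d). ■

## D. Proof of Claim 4

Here $q=4$, and $c,C$ denote positive constants depending only on $\kappa$. Put $\Lambda=6/\kappa^2$ and $\delta=\sigma\sqrt d$. We may assume $\delta\le1$, since $A\le2$. For a fixed target, write $F(\mu)=F(\mu,\nu)$ and $f(x)=F(\mu_x)$.

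### D.1. The descent direction

**Lemma 1** *Let $(X,R)$ be an optimal pair for $\mu$. Put $\lambda=2w^2/(\kappa^2\Delta^2)$, with $\lambda=0$ if $\Delta=0$. Then*

$$\kappa\Delta^2\le w\,W(\mu,\nu),\tag{6}$$

*and every square-integrable $H$ on the same probability space satisfies*

$$F(\mathrm{law}(X+H))\le F(\mu)+\lambda\,\mathbb E\langle X-R,H\rangle+\tfrac\Lambda2\mathbb E|H|^2.\tag{7}$$

**Proof:** Using $(1-t)\rho+t\nu$ in (1) gives

$$\Delta^4\le\big((1-t)w^2+tW(\mu,\nu)^2/\kappa^2\big)^2+(1-t)^2a^4,$$

with equality at $t=0$. The derivative of the right side at $0$ is thus nonnegative, which is (6).

On $L^2$, let $\varphi(U)=(\kappa^{-4}\|U\|_2^4+a^4)^{1/2}$. Then $F(\mathrm{law}(X+H))\le\varphi(X-R+H)$, with equality at $H=0$. The gradient of $\varphi$ at $X-R$ is $\lambda(X-R)$. If $a>0$, its Hessian is at most $6\kappa^{-4}\|U\|_2^2/\varphi(U)\le\Lambda$. If $a=0$, its Hessian is $2/\kappa^2$. This proves (7). □

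Apply (7) with $X=x_I$ for a uniform index $I$. For every $x$ we obtain a vector $v$ such that

$$f(x+y)\le f(x)+\langle v,y\rangle+\tfrac\Lambda2\|y\|^2\quad\text{for all }y.\tag{8}$$

By (3), $f$ is locally Lipschitz, hence differentiable almost everywhere. At such points $v=\nabla f(x)$. Projecting the points onto $B$ does not increase $f$, since it does not increase their distance to any point of $B$.

### D.2. Noise makes the gradient large

The vector $v$ averages $X-R$ over each atom, so it could vanish by cancellation. The next lemma rules this out after noise is added.

**Lemma 2** *Let $z\in B^n$, $x=z+\sigma\xi$ and $\mu=\mu_z*\mathcal N(0,\sigma^2I)$. Then*

$$\mathbb E\|\nabla f(x)\|\ge cF(\mu)^3-C\delta.$$

**Proof:** Realize an optimal pair for $\mu$ with $X=z_I+\sigma G_0$, where $G_0$ is standard Gaussian. Put $U=R-X$ and $H=U/|U|$, taking a fixed unit vector when $U=0$. Set

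$$b=\lambda\,\mathbb E|U|,\qquad h=\sigma^2/\sqrt d.$$

*Step 1: $b$ is large.* Since $|U|\le2+\sigma|G_0|$, we have $\kappa^2w^2=\mathbb E|U|^2\le2\mathbb E|U|+3\delta$. Also $W(\mu,\nu)\le3$ and $\lambda\le2/\kappa^2$. With (6), this gives

$$b\ge\tfrac12\lambda\kappa^2w^2-C\delta\ge cF(\mu)^3-C\delta.\tag{9}$$

*Step 2: moving against $H$ raises the population loss.* Let $\mu_\pm$ be the law of $X\pm hH$, and put $\bar\mu=(\mu_++\mu_-)/2$. By (7),

$$F(\mu_+)\le F(\mu)-bh+\Lambda h^2/2.$$

We next show that $F(\bar\mu)$ is not much smaller than $F(\mu)$. Let $G$ be an independent standard Gaussian, and put $s=\operatorname{sign}\langle G,H\rangle$ and $t=h\sqrt{\pi/2}$. Then $\bar X=X+hsH$ has law $\bar\mu$. The vector $N=tG-hsH$ satisfies $\mathbb E[N\mid X,R,s]=0$ and $\mathbb E|N|^2\le t^2d$.

Choose an optimal partner for $\bar X$ that is conditionally independent of everything else given $\bar X$. Apply (7) to this pair with perturbation $N$. The linear term vanishes, and $\bar X+N=X+tG$. Hence

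$$F(\mu')\le F(\bar\mu)+\Lambda t^2d/2,\qquad\mu'=\mu_z*\mathcal N(0,(\sigma^2+t^2)I).$$

Furthermore, $W(\mu,\mu')\le\sqrt d(\sqrt{\sigma^2+t^2}-\sigma)\le\sqrt d\,t^2/(2\sigma)$. Since $hd/\sigma=\delta$ and $\sigma\le1$, (3) yields $F(\bar\mu)\ge F(\mu)-Ch\delta$. Convexity now gives

$$F(\mu_-)\ge2F(\bar\mu)-F(\mu_+)\ge F(\mu)+bh-Ch\delta.\tag{10}$$

*Step 3: sampling barely raises the loss.* Draw $(x_i,R_i)$ independently from the law of $(X,R)$ given $I=i$. Then $x$ has the law in the statement. The empirical measure $\hat\rho$ of the $R_i$ has mean $\rho$.

Choose $m$ independent uniform indices, and let $\tilde\rho$ be the empirical measure of the selected $R_i$. Its conditional mean is $\hat\rho$. Replacing repetitions by fresh copies produces an i.i.d. sample from $\rho$, and a repetition occurs with probability at most $m^2/(2n)$. By convexity,

$$\mathbb EA(\hat\rho,\rho)^2\le\mathbb EA(\tilde\rho,\rho)^2\le r_m^2+2/m.$$

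For $\hat s=\frac1n\sum_i|x_i-R_i|^2$, independence gives

$$\mathbb E\big|\sqrt{\hat s}-\sqrt{\mathbb E\hat s}\big|^2\le\mathbb E|\hat s-\mathbb E\hat s|\le(\mathbb E|U|^4/n)^{1/2}\le C/m.$$

The pointwise bound (5) still applies, now with $(\mathbb EZ^2)^{1/2}\le C\sigma^3$. Since $\sigma^3=h\delta$,

$$\mathbb Ef(x)\le F(\mu)+Ch\delta.\tag{11}$$

*Step 4: comparison.* Let $\mathbf H$ be the vector of directions $H_i$ belonging to the pairs $(x_i,R_i)$, so that $\|\mathbf H\|=1$. The empirical measure of $x-h\mathbf H$ has mean $\mu_-$. By (4) and (8),

$$F(\mu_-)\le\mathbb Ef(x-h\mathbf H)\le\mathbb Ef(x)+h\,\mathbb E\|\nabla f(x)\|+\Lambda h^2/2.$$

Together with (10) and (11), this gives $\mathbb E\|\nabla f(x)\|\ge b-C\delta$. Now use (9). □

### D.3. Convergence

Condition on $z=z^k$ and on the batch $\hat\nu$. Put $\hat f(x)=F(\mu_x,\hat\nu)$ and $\eta=A(\hat\nu,\nu)$. By (8) and the projection property,

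$$\hat f(z^{k+1})\le\hat f(x)-\frac{\|\nabla\hat f(x)\|^2}{2\Lambda},\qquad\mathbb E\hat f(x)\le\hat f(z)+\frac{\Lambda\delta^2}2.$$

Lemma 2 with target $\hat\nu$, together with (3), gives $\mathbb E\|\nabla\hat f(x)\|\ge cf(z)^3-C(\delta+\eta)$. Hence

$$\mathbb E\|\nabla\hat f(x)\|^2\ge cf(z)^6-C(\delta^2+\eta^2).$$

On $B^n$ we have $|\hat f-f|\le4\eta$. Both $\mathbb E\eta$ and $\mathbb E\eta^2$ are at most $\delta^2$. Removing the conditioning and using Jensen's inequality, the numbers $e_k=\mathbb Ef(z^k)$ satisfy

$$e_{k+1}\le e_k-ce_k^6+C\delta^2.\tag{12}$$

Let $e_*=(2C\delta^2/c)^{1/6}$. While $e_k\ge e_*$, we have $e_{k+1}\le e_k-ce_k^6/2$, so $e_k^{-5}$ grows by at least $5c/2$ per step. Once the sequence falls below $e_*$, it never exceeds $e_*+C\delta^2$. Thus $e_k\le C(k^{-1/5}+\delta^{1/3})$, and Claim 3(a) finishes the proof. ■

## E. Proof of Claim 5

### E.1. Training from approximate values

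Run Algorithm 1 with $\nu$ in place of $\hat\nu$ and an estimate $\tilde v$ in place of $v=\nabla f(x)$. By (8),

$$f(x-\tilde v/\Lambda)\le f(x)-\frac{\|v\|^2}{2\Lambda}+\frac{\|\tilde v-v\|^2}{2\Lambda}.$$

So (12) still holds provided $\mathbb E\|\tilde v-v\|^2\le\delta^2$.

For each of the $nd$ coordinate vectors $e$, normalized so that $\|e\|=1$, let $D_+$ and $D_-$ be the forward and backward difference quotients of $f$ at $x$ with step $p\le1$. By (8),

$$D_+-\Lambda p/2\le\langle v,e\rangle\le D_-+\Lambda p/2.$$

Hence $|D_+-\langle v,e\rangle|\le D_--D_++3\Lambda p/2$.

The Gaussian smoothing of $f$ has second derivative $O(n/\sigma^2)$ along $e$ near $z$, as one sees by differentiating the Gaussian density. The expected error is therefore $O(pn/\sigma^2)$. Its fourth moment is bounded, because (3) bounds the local Lipschitz constant of $f$ by $C(1+\|x\|)$. By interpolation, its mean square is $O((pn/\sigma^2)^{2/3})$.

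Thus an inverse-polynomial $p$, and values of inverse-polynomial accuracy, give the required $\tilde v$. Rounding the Gaussians and iterates to polynomially many bits adds a negligible error. Claim 4, Markov's inequality and $S\le M$ prove (a).

### E.2. Hardness

If one-way functions exist, there is a signature scheme with the following property [17]. No polynomial-time algorithm, given the public key and signatures on messages of its choice, signs a new message with non-negligible probability. We use messages of length $s$, the security parameter, and build a forger from an estimable and trainable signal.

**The target.** Write verification under a fixed public key as a NAND circuit. Pad it to have $d=\mathrm{poly}(s)$ wires, where $d\ge s$ is a perfect square. Sign a uniformly random message, and let $Y\in\{0,1\}^d$ list the wire values when this signature is verified. Let $\nu$ be the law of $Y/\sqrt d$. The polynomial

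$$P(y)=\sum_j(y_j^2-y_j)^2+\sum_{\text{gates }(a,b)\to c}(y_c+y_ay_b-1)^2+(y_{\rm out}-1)^2$$

vanishes at every possible $Y$.

Conversely, suppose $P(y)<1/100$. Then each coordinate is within $1/5$ of $\{0,1\}$. After rounding, each gate expression is an integer of absolute value less than $0.1+0.2+0.44<1$, and the output wire is $1$. So the rounded input wires contain a validly signed message.

**Matching slices yields a signature.** For $\mu\in\mathcal P$ and $1\le j\le4$, let $T_j=\int x^{\otimes j}\,d(\mu-\nu)$. For unit $\omega$ we have $|T_j(\omega,\dots,\omega)|\le jW(\mu^\omega,\nu^\omega)$. For a standard Gaussian $G$, projection onto the Hermite polynomials of degree $j$ gives

$$j!\,\|T_j\|_F^2\le\mathbb E\,T_j(G,\dots,G)^2\le Cd^jS(\mu,\nu)^2.$$

The coefficients of $P$ have total absolute value $O(d)$. Hence

$$\int P(\sqrt d\,x)\,d\mu\le Cd^5S(\mu,\nu).$$

For large $d$, any cloud with $S(\mu_z,\nu)\le d^{-6}$ therefore contains a point that rounds to a validly signed message.

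**The message is new.** Run the trainer with $\epsilon=d^{-6}$, and let $Q$ be its time bound. For the $i$-th query, draw an independent offset $u_i$ uniformly from a sufficiently fine dyadic grid in $[0,1)$. Consider two runs with the same keys, coins and offsets.

- The *ideal run* answers each query by rounding $\Psi(y,\nu)$ to the nearest point of $(u_i+\mathbb Z)/Q$. These answers are admissible, so this run succeeds with probability at least $2/3$.
- The *real run* rounds an estimate instead. By taking medians, the estimate is within $1/(100Q^2)$ except with probability $1/(100Q)$. It obtains fresh samples from $\nu$ by requesting signatures on random messages, and takes polynomial time.

Suppose the runs agree before query $i$. The exact value lies within $1/(100Q^2)$ of a rounding boundary with probability at most $3/(100Q)$. A union bound shows that the two runs have the same output with probability at least $0.96$.

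Draw the real run's polynomially many random messages in advance. The ideal output is independent of them and encodes at most $Q$ messages. The two lists thus intersect with probability at most $\mathrm{poly}(s)\,2^{-s}$.

Consequently, with probability at least $2/3-0.04-\mathrm{poly}(s)2^{-s}>1/2$ for large $s$, the real output contains a valid signature on a message that was never submitted for signing. The forger finds it by checking each point. This contradicts the security of the scheme and proves (b). ■
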